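# Statistical Inference under Performativity with a Conservative Sensitivity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias-aware confidence region for a performatively stable policy needs a bound on how strongly the population reacts. We determine what it costs when this bound is loose. Suppose retraining contracts at rate $\rho<1$, while the analyst can vouch only for a Lipschitz constant $\bar\rho\ge\rho$, possibly larger than one. We find, up to constant factors, the number of samples needed to certify a ball of given radius in dimension $d$. Below the contraction threshold, at a fixed confidence level, it is the geometric mean of the costs at $\rho$ and at $\bar\rho$. In a window of width $(1-\rho)/d$ around the threshold, it scales as $d^2$. Beyond the window it scales as $d^3\Lambda^d$, with $\Lambda=(\bar\rho^2-\rho)/(\bar\rho(1-\rho))$. A sequential form of policy perturbation attains these rates with finite-sample coverage. Perturbations fixed in advance can be exponentially worse.

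## 1 Introduction

A lender that refits its credit rule does so on applicants who have adapted to the previous rule. Perdomo et al. [2020] model this by letting a policy $\theta\in\mathbb R^d$ induce a distribution $\mathcal D(\theta)$. Refitting comes to rest at a *performatively stable* point,
$$\theta_{\rm PS}=\arg\min_\theta\ \mathbb E_{z\sim\mathcal D(\theta_{\rm PS})}\,\ell(z;\theta).$$

Li et al. [2025] construct a confidence region for $\theta_{\rm PS}$. They start from a region for the $t$-th retraining iterate, whose covariance they estimate by policy perturbation. They then enlarge it by a ball of radius $2B(\varepsilon\beta/\gamma)^t$. Here $\beta$ and $\gamma$ are constants of the loss, $B$ bounds the policy, and $\varepsilon$ is the sensitivity of $\mathcal D$.

The analyst chooses the loss, but $\varepsilon$ describes how people would react to policies that have never been tried. In practice it must be replaced by a cautious bound $\bar\varepsilon$. The added ball then shrinks at the rate set by the bound, however mild the true reaction is. If $\bar\varepsilon\ge\gamma/\beta$, it does not shrink at all.

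Since the analyst is already perturbing the policy, it is natural to ask: ***how far can policy perturbation make up for a loose sensitivity bound?***

**Our contributions.** We require coverage for every distribution map that the bound allows, and a small region whenever the true sensitivity is low.

(1). We determine the sample complexity of this task for bounds on both sides of the threshold $\gamma/\beta$ (Theorem 3.1). The upper bound holds for all jointly smooth, strongly convex losses. For the squared loss, the lower bound matches it in the dimension, radius, confidence level and both sensitivities, with no logarithmic gap. In particular, inference is possible without assuming that retraining contracts, and we find the exact base of the exponential price.

(2). We give an optimal procedure. It perturbs a candidate policy, amplifies the population's response, and deploys the result as the next perturbation. This feedback is necessary: perturbations fixed in advance can need exponentially more samples, even below the threshold (Proposition 4.3).

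### 1.1 Related Work

**Inference in performativity.** Gao et al. [2026] extend the framework of Li et al. [2025] to repeated gradient descent and keep the enlargement based on $\varepsilon$. Cutler et al. [2024] and Zhang et al. [2026] prove asymptotic normality and efficiency. These guarantees are asymptotic and assume contraction. Ours hold in finite samples, uniformly over a class that may contain maps with several stable points.

**Honest inference and certificates.** Requiring coverage on a large class and precision on a small one follows Low [1997] and Cai and Low [2004]. For linear functionals over convex symmetric classes, Armstrong and Kolesár [2018] show that data can do little to repair a conservative smoothness constant. Shape constraints can help, as for the minimizer of a univariate convex function [Cai et al., 2023]. In optimization, Nemirovski et al. [2010] develop accuracy certificates for problems with convex structure, and Bachoc et al. [2021] study them for Lipschitz objectives. Aolaritei et al. [2026] certify the distance to a minimizer when the strong convexity constant is known. We know of no earlier result that gives the cost of certification in terms of both the true and the assumed constant.

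**Beyond contraction.** Finding fixed points of expansive maps is hard [Hirsch et al., 1989], also in performative prediction [Anagnostides et al., 2026]. Our lower bounds are of a different kind. They hold at linear contractions, whose stable points are easy to find, so the cost beyond estimation comes from certifying the answer.

## 2 Background

**The retraining map.** Let $\eta=2/(\beta+\gamma)$, and define
$$\phi(z;\theta)=\theta-\eta\nabla_\theta\ell(z;\theta),\qquad \Phi(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\phi(z;\theta).$$
A vector $\xi$ is *$s^2$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

**Assumption 2.1.** The loss and the constants $\beta,\gamma,\sigma$ are known, and the following hold on $\mathbb R^d$.

(a). (*Loss*) $\ell$ is $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $\theta$ and in $z$.

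(b). (*Sensitivity*) $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$.

(c). (*Noise*) For $z\sim\mathcal D(\theta)$, the vector $\phi(z;\theta)-\Phi(\theta)$ is $\sigma^2$-sub-Gaussian.

If the data lie in a bounded set $\mathcal Z$, then (c) holds with $\sigma=\eta\beta\operatorname{diam}(\mathcal Z)/2$, whatever the reaction.

The stable points are exactly the fixed points of $\Phi$. The gradient step $\phi$ is $\frac{\beta-\gamma}{\beta+\gamma}$-Lipschitz in $\theta$ and $\eta\beta$-Lipschitz in $z$. Hence $\Phi$ is Lipschitz with constant
$$\rho(\varepsilon)=1-\eta(\gamma-\varepsilon\beta),$$
which is below one exactly when $\varepsilon<\gamma/\beta$. Let $\mathcal M(\rho)$ be the class of distribution maps satisfying Assumption 2.1 with $\rho(\varepsilon)\le\rho$. For the *squared loss* $\frac12\|z-\theta\|^2$, the map $\Phi$ is the repeated risk minimization map and $\rho(\varepsilon)=\varepsilon$.

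**Honest confidence regions.** A procedure with budget $N$ observes $z_i\sim\mathcal D(\theta_i)$ for $i\le N$. Each $\theta_i$ may depend on earlier data and on internal randomness. The procedure returns a ball $\mathcal B(\hat\theta,\hat r)$. Fix $\rho<1$, $\bar\rho\ge\rho$, and $B,r,\delta>0$. The procedure is

- *honest* if, for every $\mathcal D\in\mathcal M(\bar\rho)$, with probability at least $1-\delta$ the ball contains all stable points of norm at most $B$;
- *precise* if, for every $\mathcal D\in\mathcal M(\rho)$ with $\|\theta_{\rm PS}\|\le B$, we have $\mathbb P(\hat r\le r)\ge1-\delta$.

Let $N^*$ be the smallest budget of a procedure that is both honest and precise.

**Notation.** A *deployment* draws a batch of $n$ samples at one policy $\theta$, and $\hat\Phi_n(\theta)$ is the batch average of $\phi(z;\theta)$. We write
$$\mu=1-\rho,\qquad \kappa=\frac{\bar\rho-1}{1-\rho},\qquad \Lambda=\frac{\bar\rho^2-\rho}{\bar\rho(1-\rho)}=1+\kappa\Big(1+\frac{\rho}{\bar\rho}\Big).$$
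Thus $\kappa=-1$ means that the bound is exact, and $\kappa=0$ means that it sits at the contraction threshold. We fix any $A\ge2$ with $\rho\ge1/A$ and $\kappa\le A$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $A$, and $C_1,C_2,\ldots\ge1$ are such constants.

## 3 Inference with a Conservative Sensitivity Bound

### 3.1 Sample Complexity of Honest Inference

Define
$$\Gamma=\begin{cases}\dfrac{d}{|\kappa|}+\dfrac{\log(1/\delta)}{\kappa^2}, & -1\le\kappa\le-1/d,\\[2mm] d^2\log(1/\delta), & |\kappa|<1/d,\\[1mm] d^3\kappa\,\Lambda^d\log(1/\delta), & \kappa\ge1/d.\end{cases}$$

**Theorem 3.1** (Sample complexity). *Let $\delta\le1/10$, $B\ge9r$ and $r\log(B/(r\delta))\le\sigma$.*

*(a). For every loss satisfying Assumption 2.1,*
$$N^*\lesssim\frac{\sigma^2\,\Gamma}{(1-\rho)^2r^2}.$$
*The number of deployments used is $\lesssim(1+d\kappa_+\Lambda^d)\,\mu^{-1}\log(2d)\log^2(B/(r\delta))$.*

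*(b). For the squared loss, $N^*\gtrsim\sigma^2\Gamma/((1-\rho)^2r^2)$.*

The last condition on $r$ serves only to absorb the rounding of batch sizes. Reading off the cases gives the following.

**Corollary 3.2.** *In the setting of Theorem 3.1(b), let $\delta=1/10$.*

*(a). If $\bar\rho\le1$, then*
$$N^*\asymp\frac{\sigma^2d}{(1-\rho)^2r^2}\,\min\Big\{\frac{1-\rho}{1-\bar\rho},\ d\Big\}.$$

*(b). The quantity $N^*\mu^2r^2/\sigma^2$ is polynomial in $d$ if and only if $\bar\rho\le1+O((1-\rho)\log d/d)$.*

*(c). For fixed $0<\rho<1<\bar\rho$, we have $N^*=\Theta(\sigma^2r^{-2}d^3\Lambda^d)$.*

An analyst who could vouch for $\rho$ would need order $\sigma^2d/((1-\rho)r)^2$ samples. One who plans for the worst map allowed by the bound needs order $\sigma^2d/((1-\bar\rho)r)^2$. By part (a), the geometric mean of the two suffices, and the loss relative to the first analyst is at most of order $d$.

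### 3.2 Where a Distant Stable Point Can Be Detected

Suppose the data look as if $\Phi(w)=\rho w$, and we want to rule out a stable point at $p\ne0$. The response $\rho w$ at the policy $w$ contradicts such a point exactly when
$$Q_p(w):=\|\rho w-p\|^2-\bar\rho^2\|w-p\|^2>0 .$$
Constraints of this kind also underlie ellipsoid methods for fixed points [Sikorski et al., 1993].

If $\bar\rho<1$, then $Q_p(0)>0$, so the candidate itself is informative. If $\bar\rho>1$, completing the square gives
$$Q_p(w)=(\bar\rho^2-\rho^2)\big(\Lambda^{-2}\|m\|^2-\|w-m\|^2\big),\qquad m=\frac{\bar\rho^2-\rho}{\bar\rho^2-\rho^2}\,p,\tag{1}$$
where $\|p\|/2\le\|m\|\le\|p\|$. We call $\{Q_p>0\}$ the *witness ball* of $p$. The analyst has to hit it without knowing the direction or the length of $p$.

The natural measure for this search is $\nu(dw)=dw/(|\mathbb S^{d-1}|\,\|w\|^d)$. Under $\nu$, the direction is uniform and $\log\|w\|$ has Lebesgue measure.

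**Lemma 3.3.** *Let $K=\mathcal B(m,\tau\|m\|)$ with $m\neq0$ and $0<\tau<1$. Then*
$$\nu(K)=\int_0^\tau\frac{t^{d-1}}{1-t^2}\,dt.$$
*If $1-\tau^2\ge1/(2d)$ and $b=\|m\|\sqrt{1-\tau^2}$, then*
$$\nu\big(K\cap\{b\le\|w\|\le5b\}\big)\ge\frac{\tau^d}{20\,d\,(1-\tau^2)}.$$

Conversely, a stable point can be planted at $p$ with no trace outside its witness ball, and with only a faint trace at a typical point inside it.

**Lemma 3.4.** *Let $\bar\rho>1$. For each $p\ne0$ there is a $\bar\rho$-Lipschitz map $\Phi_p$ with $\Phi_p(p)=p$ that equals $\rho\theta$ outside the witness ball of $p$. For every $\theta$,*
$$\int\frac{\|\Phi_p(\theta)-\rho\theta\|^2}{\|p\|^2}\,\nu(dp)\lesssim\frac{\mu^2}{d^3\kappa\,\Lambda^d}.$$

## 4 Sequential Policy Perturbation

Hitting the witness ball is not enough, because a contraction need not respond with $\rho w$. We now build a procedure that works for every contraction.

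**The candidate.** We first retrain with growing batches, in the spirit of lazy deployment [Mendler-Dünner et al., 2020].

**Lemma 4.1.** *Let $0<r_0\le B$ and $T_0=\lceil\mu^{-1}\log(2B/r_0)\rceil$. With $T_0$ deployments and at most $T_0+\sigma^2(4d+8\log(2/\delta))/(\mu r_0)^2$ samples, one can compute $\hat\theta\in\mathcal B(0,B)$ with the following property. If $\mathcal D\in\mathcal M(\rho)$ and $\|\theta_{\rm PS}\|\le B$, then $\|\hat\theta-\theta_{\rm PS}\|\le r_0$ with probability at least $1-\delta/2$.*

**The probe.** Assume $\kappa\ge-1/4$ and put $\lambda=\rho/\bar\rho^2<1$. A *probe* takes an initial perturbation $w_0$, called its *seed*, a tolerance $h>0$, a level $u\ge1$, and a range $H\ge R:=\|w_0\|+\sqrt h$. Let $T$ be the least integer with $\lambda^T\le h/(2H^2)$, and set
$$\frac1{S^2}=C_1\Big(\frac dh+\frac{uH^2}{h^2}\Big),\qquad s_t^2=\mu S^2\lambda^{-t/4},\qquad n_t=\lceil\sigma^2/s_t^2\rceil .$$
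For $t=0,\dots,T-1$, deploy $\hat\theta+w_t$ and compute
$$w_{t+1}=\frac{\hat\Phi_{n_t}(\hat\theta+w_t)-\hat\theta}{\rho}.$$
The probe stops with an *alarm* as soon as $\|w_k\|^2>\|w_0\|^2+h\lambda^{-k/2}$. If this never happens, it is *silent*.

Dividing by $\rho$ at most undoes the contraction we hope for, so the perturbation should not grow. A distant stable point, however, exerts a pull on any seed in its witness ball, and repeated division compounds that pull.

**Lemma 4.2** (Probe). *For suitable $C_1,C_2$, the following hold conditionally on $\hat\theta$ and $w_0$. Let $\hat\theta+p$ be a stable point.*

*(a). If $\mathcal D\in\mathcal M(\bar\rho)$, $\|p\|\le H$ and $Q_p(w_0)\ge C_2\mu h$, the probe raises an alarm with probability at least $1-3e^{-u}$.*

*(b). If $\mathcal D\in\mathcal M(\rho)$ and $\|p\|\le h/(C_1R)$, the probe is silent with probability at least $1-3e^{-u}$.*

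*The probe uses at most $T\lesssim\mu^{-1}\log(2H^2/h)$ deployments and $\lesssim T+\sigma^2\mu^{-2}(d/h+uH^2/h^2)$ samples.*

**Construction of the confidence region.** Raising $\bar\rho$ only strengthens honesty. We therefore replace $\kappa$ by $1/d$ if $|\kappa|<1/d$, and otherwise by $\max\{\kappa,-1/4\}$. Let $D_j=2^jr$ for $1\le j\le J=\lceil\log_2(2B/r)\rceil$. Test $j$ looks for stable points whose distance from $\hat\theta$ lies in $(D_j/2,D_j]$.

*Case $\kappa<0$.* Run one probe with $w_0=0$, $H=D_j$, $h=|\kappa|D_j^2/(4C_2)$ and $u=\log(3\cdot2^{j+1}/\delta)$. The test passes if the probe is silent.

*Case $\kappa\ge1/d$.* Set $h=D_j^2/(C_4d)$, $H=(1+C_3\sqrt A)D_j$, $u=\log30$, and
$$\pi=\frac{1}{C_5\,d\kappa\Lambda^d},\qquad K_j=\Big\lceil\frac{12}{\pi}\log\frac{2^{j+1}}{\delta}\Big\rceil .$$

1. Draw a seed from $\nu$, restricted to $C_3^{-1}\le\|w\|/(D_j\sqrt\kappa)\le C_3$ and normalized.
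2. Run independent probes from this seed until its silent probes outnumber its alarms. The seed is then *cleared*, and we return to step 1.
3. Stop after $2K_j$ probes in total. The test passes if at least $K_j$ seeds were cleared.

Step 2 adapts the random-walk rule for finding a biased coin [Chandrasekaran and Karp, 2014].

In both cases, $\hat\theta$ comes from Lemma 4.1, with $r_0$ the smallest possible value of $h/(C_1R)$. We return $\mathcal B(\hat\theta,r)$ if every test passes, and $\mathcal B(0,B)$ otherwise.

Coverage does not depend on $\rho$ being correct. An optimistic value can only cause the trivial region to be returned, and several values can be tried by splitting $\delta$.

**Necessity of sequential perturbations.** The next result grants the analyst a free candidate at the origin. For small $|\kappa|$, it is more accurate than the order $r\sqrt{|\kappa|}$ that our probes require.

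**Proposition 4.3.** *In the setting of Theorem 3.1(b), let $-1/4\le\kappa<0$. Consider an honest procedure whose policies are chosen, possibly at random, before any data are seen. Even if precision is required only for maps with $\|\theta_{\rm PS}\|\le12|\kappa|r$, it needs*
$$N\gtrsim\frac{\sigma^2}{\mu^2r^2}\,d^2e^{d|\kappa|/2}\log(1/\delta).$$

At $\kappa=-d^{-1/2}$ and fixed $\delta$, this is $d^2e^{\sqrt d/2}$ against $d^{3/2}$ for the sequential procedure.

## 5 Conclusion

Sequential policy perturbation reduces the cost of a conservative sensitivity bound to its square root. It remains efficient slightly beyond the contraction threshold, and then becomes exponentially expensive at a rate we determine exactly. Our lower bounds are proved for the squared loss and use maps that are only Lipschitz. Whether known bounds on higher derivatives change the three regimes is open.

## A Theoretical Details

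### A.1 Details of Section 3: Witness Balls and Lower Bounds

For $\kappa>0$ we have $1+\kappa\le\Lambda\le1+2\kappa$. Hence $\Lambda\asymp1$ and $1-\Lambda^{-2}\asymp\kappa$.

**Proof of Lemma 3.3.** By scaling, take $\|m\|=1$. Let $\zeta$ be uniform on the unit sphere and $t<1$. The Poisson kernel $(1-t^2)\|\zeta+tm\|^{-d}$ has mean one, and $\|\zeta+tm\|=\|m+t\zeta\|$. Therefore
$$\mathbb E\|m+t\zeta\|^{-d}=\frac1{1-t^2},$$
and polar coordinates around $m$ give the first claim.

Put $M=\tau^d/(d(1-\tau^2))$. Let $Y$ have density $d\,y^{d-1}$ on $[0,1]$, so that $\mathbb EY^2\ge1-2/d$. By Jensen's inequality,
$$\nu(K)=\frac{\tau^d}{d}\,\mathbb E\frac1{1-\tau^2Y^2}\ge\frac{\tau^d}{d(1-\tau^2+2/d)}\ge\frac M5 .$$

A ray from the origin that meets $K$ does so in an interval whose endpoints have product $b^2$. So exactly half of $\nu(K)$ lies in $\{\|w\|\ge b\}$.

The function $\|w\|^{2-d}$ is harmonic on $K$, so $\int_K\|w\|^2d\nu=\tau^d/d=b^2M$. By Markov's inequality, $\nu(K\cap\{\|w\|>5b\})\le M/25$. The remaining mass is at least $M/10-M/25\ge M/20$. ∎

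**Proof of Lemma 3.4.**

*Step 1: Construction.* Set $\Phi_p(p)=p$, and $\Phi_p(w)=\rho w$ wherever $Q_p(w)\le0$. This partial map is $\bar\rho$-Lipschitz by the definition of $Q_p$. By the theorem of Kirszbraun [1934], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Take such an extension.

Write a point $\theta\ne p$ of the witness ball as $\theta=(1-t)p+tw$, with $Q_p(w)=0$ and $0<t<1$. Since $\|\Phi_p(w)-\Phi_p(p)\|=\bar\rho\|w-p\|$, equality in the triangle inequality forces $\Phi_p$ to be affine on the segment $[p,w]$. Thus
$$\Phi_p(\theta)-\rho\theta=(1-t)\mu p .$$

*Step 2: Bounding $1-t$.* The function $Q_p$ is quadratic with Hessian $-2(\bar\rho^2-\rho^2)I_d$, and $Q_p(p)>0$. Hence
$$Q_p(\theta)\ge t(1-t)(\bar\rho^2-\rho^2)\|w-p\|^2=\frac{1-t}{t}(\bar\rho^2-\rho^2)\|\theta-p\|^2 .$$
Let $q=\|\rho\theta-p\|/\|\theta-p\|>\bar\rho$, so that $Q_p(\theta)=(q^2-\bar\rho^2)\|\theta-p\|^2$. Let $L(q)=(q-\rho/q)/\mu$, which satisfies $L(\bar\rho)=\Lambda$ and $L'\ge1/\mu$. Then
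$$1-t\le\frac{q^2-\bar\rho^2}{q^2-\rho^2}\le\frac{2(q-\bar\rho)}{\mu}\le2\big(L(q)-\Lambda\big).$$
With $\tau=1/L(q)$, this gives $1-t\le4\Lambda(1-\Lambda\tau)$ when $\Lambda\tau\ge1/2$. The same bound is trivial when $\Lambda\tau<1/2$.

*Step 3: Integration.* The origin lies in no witness ball, so fix $\theta\neq0$. For $k>1$, the set $\{p:q>k\}$ is the ball with center $\frac{k^2-\rho}{k^2-1}\theta$ and radius $\frac{k\mu}{k^2-1}\|\theta\|$. Its radius divided by the norm of its center is $1/L(k)$. By Lemma 3.3, $\tau$ therefore has density $\tau^{d-1}/(1-\tau^2)$ under $\nu(dp)$. The integral in the lemma is at most
$$16\Lambda^2\mu^2\int_0^{1/\Lambda}(1-\Lambda\tau)^2\frac{\tau^{d-1}}{1-\tau^2}\,d\tau\le\frac{16\Lambda^2\mu^2\,\Lambda^{-d}}{1-\Lambda^{-2}}\cdot\frac{2}{d(d+1)(d+2)}.\qquad∎$$

**Proof of Theorem 3.1(b).** For a Lipschitz map $\Phi$, take $\mathcal D(\theta)=\mathcal N(\Phi(\theta),\sigma^2I_d)$. Its sensitivity is the Lipschitz constant of $\Phi$. Fix an honest and precise procedure, and let $\mathbb P_\Phi$ be the law of its data and internal randomness.

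*Step 1: Change of measure.* We use the standard argument for adaptive sampling [Kaufmann et al., 2016]. Let $\Phi$ be $\rho$-Lipschitz with fixed point $p_0$. Let $\Phi'$ be $\bar\rho$-Lipschitz with a fixed point $p_1$. Suppose both points lie in $\mathcal B(0,B)$ and $\|p_0-p_1\|\ge3r$.

The event $E=\{\hat r\le r,\ \|\hat\theta-p_0\|\le r\}$ has $\mathbb P_\Phi(E)\ge1-2\delta$ and $\mathbb P_{\Phi'}(E)\le\delta$. The chain rule and data processing give
$$\frac1{2\sigma^2}\sum_{i=1}^N\mathbb E_\Phi\|\Phi(\theta_i)-\Phi'(\theta_i)\|^2=\mathrm{KL}(\mathbb P_\Phi\,\|\,\mathbb P_{\Phi'})\ge(1-2\delta)\log\frac1\delta-\log2\ge\frac25\log\frac1\delta .\tag{2}$$
Below, $\Phi_0(\theta)=\rho\theta$.

*Step 2: The case $\kappa\ge1/d$.* The restriction of $\nu$ to $\{3r\le\|p\|\le3er\}$ is a probability measure supported in $\mathcal B(0,B)$. Apply (2) to $(\Phi_0,\Phi_p)$ and average over $p$. The law of $\theta_i$ under $\Phi_0$ does not involve $p$, so Lemma 3.4 yields
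$$\log(1/\delta)\lesssim\frac{N\mu^2r^2}{\sigma^2d^3\kappa\Lambda^d}.$$

*Step 3: The term $\log(1/\delta)/\kappa^2$.* Let $y=-\kappa\in(0,1]$ and $D=6r$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put
$$f_v(\theta)=\mu\big(D-(1-y)\|\theta-Dv\|\big).$$
This function is $(\bar\rho-\rho)$-Lipschitz, and $f_v(Dv)=\mu D$.

Let $\chi(\theta)=\langle\theta/\|\theta\|,v\rangle$, using any fixed unit vector in place of $\theta/\|\theta\|$ when $\theta=0$. Since $\|\theta-Dv\|\ge D\sqrt{1-\chi^2}\ge D(1-\chi^2)$,
$$f_v(\theta)\le\mu D\,\big(y+\chi(\theta)^2\big).\tag{3}$$
For fixed $\theta$, Hoeffding's inequality gives $\mathbb P_v(\chi^2\ge s)\le2e^{-ds/2}$. Integrating, for $s\ge0$ and integers $k\ge1$,
$$\mathbb E_v(\chi^2-s)_+^k\le2\,k!\,(2/d)^ke^{-ds/2}.\tag{4}$$

The map $\rho\theta+(f_v(\theta))_+v$ is $\bar\rho$-Lipschitz and fixes $Dv$. Compare it with $\Phi_0$ in (2) and average over $v$. For $y\ge1/d$, (4) gives $\mathbb E_v(y+\chi^2)^2\le34y^2$, so by (3),
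$$N\gtrsim\frac{\sigma^2\log(1/\delta)}{\mu^2r^2y^2}.$$
Taking $y=1/d$ also settles the case $|\kappa|<1/d$, because $N^*$ is nondecreasing in $\bar\rho$.

*Step 4: The term $d/|\kappa|$.* If $1\le dy\le80$, then $d/y\le80/y^2$ and Step 3 suffices. Assume $dy>80$, and set
$$y'=\min\{y,1/4\},\qquad \Psi_v(\theta)=\rho\theta+2\mu Dy'v,\qquad I=N(2\mu Dy')^2/\sigma^2 .$$
It suffices to show that $I>dy'/2$, since this gives $N>\sigma^2d/(8\mu^2D^2y)$. Suppose instead that $I\le dy'/2$.

The difference $\Psi_v-\Phi_0$ is constant. So the likelihood ratio $d\mathbb P_{\Psi_v}/d\mathbb P_{\Phi_0}$ has second moment $e^I$ under $\Phi_0$, however the policies are chosen. By Cauchy–Schwarz, every function $g\ge0$ of $v$, the data and the internal randomness satisfies
$$\mathbb E_v\mathbb E_{\Psi_v}g\le e^{I/2}\big(\mathbb E_{\Phi_0}\mathbb E_v\,g^2\big)^{1/2}.\tag{5}$$

First let $y\le1/4$, and define
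$$\Psi_v'(\theta)=\rho\theta+\max\{2\mu Dy,\ f_v(\theta)\}\,v .$$
This map is $\bar\rho$-Lipschitz and fixes $Dv$, which is at least $3r$ from the fixed point $2Dyv$ of $\Psi_v$. By (3),
$$\|\Psi_v'(\theta)-\Psi_v(\theta)\|\le\mu D\,\big(\chi(\theta)^2-y\big)_+ .\tag{6}$$
By (5), (6) and (4) with $k=4$, the divergence in (2), averaged over $v$, is at most
$$\frac{N\mu^2D^2}{2\sigma^2}\,e^{I/2}\,\frac{28}{d^2}\,e^{-dy/4}\le\frac{I}{8y^2}\cdot\frac{28}{d^2}\le\frac{7}{4dy}<0.03 .$$
This contradicts (2).

Now let $y>1/4$. Then $\Psi_v$ fixes $3rv$, so $\|\hat\theta-3rv\|\le r$ with probability at least $0.8$. This event forces $\chi(\hat\theta)^2\ge8/9$. By (5), its averaged probability is at most $\sqrt2\,e^{d/16-2d/9}$. Since $d>80$, this is below $0.8$, again a contradiction. ∎

### A.2 Details of Section 4: Sequential Policy Perturbation

We use Gaussian linearization, as in Hsu et al. [2012]. Let $\xi$ be $s^2$-sub-Gaussian and $0\le2\zeta s^2<1$. Write $e^{\zeta\|x\|^2}=\mathbb E_ge^{\sqrt{2\zeta}\langle g,x\rangle}$ with $g\sim\mathcal N(0,I_d)$, and integrate over $\xi$ first. For fixed $a$, this gives
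$$\mathbb Ee^{\zeta\|a+\xi\|^2}\le(1-2\zeta s^2)^{-d/2}\exp\Big(\frac{\zeta\|a\|^2}{1-2\zeta s^2}\Big).\tag{7}$$

**Proof of Lemma 4.1.** Let $u=\log(2/\delta)$ and $S_0^2=r_0^2/(4d+8u)$. Starting from $\theta_0=0$, iterate $\theta_{t+1}=\hat\Phi_{n_t}(\theta_t)$ with
$$n_t=\big\lceil\sigma^2\rho^{T_0-1-t}/(\mu S_0^2)\big\rceil .$$
These batches respect the stated budget.

Let $X_t=\rho^{T_0-t}(\theta_t-\theta_{\rm PS})$. Then $X_{t+1}=a_t+\xi_t$, where $a_t$ is determined by the past and $\|a_t\|\le\|X_t\|$. The noise $\xi_t$ is conditionally sub-Gaussian with parameter $\mu S_0^2\rho^{T_0-1-t}$, and these parameters sum to at most $S_0^2$.

Apply (7) backwards in $t$. The parameters add, because $\zeta'=\zeta/(1-2\zeta s^2)$ satisfies $(1-2\zeta s^2)(1-2\zeta's'^2)=1-2\zeta(s^2+s'^2)$. With $\zeta=1/(4S_0^2)$ we obtain
$$\mathbb Ee^{\zeta\|X_{T_0}\|^2}\le2^{d/2}e^{2\zeta\|X_0\|^2}.$$
By Markov's inequality, with probability at least $1-e^{-u}$,
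$$\|X_{T_0}\|^2\le2\rho^{2T_0}B^2+(2d+4u)S_0^2\le r_0^2 .$$
Let $\hat\theta$ be the projection of $\theta_{T_0}$ onto $\mathcal B(0,B)$. Projection does not increase the error. ∎

**Proof of Lemma 4.2.** Since $-1/4\le\kappa\le A$, we have $\mu/2\le\bar\rho^2-\rho\le(1+A)^2\mu$. Hence $\lambda\asymp1$ and $1-\lambda\asymp\mu$, and so
$$\sum_{t\ge0}\lambda^{t/4}\lesssim\frac1\mu,\qquad\sum_{t<k}\lambda^{-t/4}\lesssim\frac{\lambda^{-k/4}}{\mu}.$$
The cost bounds follow. In the rest of the proof, hidden constants do not depend on $C_1$ or $C_2$.

*Step 1: The noise.* In both parts, $\Phi$ is $\bar\rho$-Lipschitz and $\|p\|\le H$. At each executed step, let $\xi_t$ be the sampling error of the batch, and put
$$Z_t=\|\rho w_t-p\|^2,\qquad a_t=\Phi(\hat\theta+w_t)-\hat\theta-p,\qquad \Delta_t=2\langle a_t,\xi_t\rangle+\|\xi_t\|^2 .$$
Then $Z_{t+1}=\|a_t\|^2+\Delta_t$. After an alarm, set $a_t=\xi_t=0$. At executed steps $\|w_t\|\le R\lambda^{-t/4}$, so $\|a_t\|\lesssim H\lambda^{-t/4}$ for all $t$.

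Consider $M_k=\sum_{t<k}\lambda^{t/2}\Delta_t$. Its linear part is a martingale whose sub-Gaussian parameters sum to $\lesssim H^2S^2$. By the maximal Azuma inequality, with probability at least $1-2e^{-u}$ its absolute value is $\lesssim HS\sqrt u$ for all $k$.

For the quadratic part, let $W=\sum_t\lambda^{t/2}s_t^2\lesssim S^2$. Apply (7) with $a=0$ and $\zeta=\lambda^{t/2}/(4W)$, and use $-\log(1-x)\le2x$ on $[0,1/2]$. This gives
$$\mathbb E\exp\Big(\frac1{4W}\sum_t\lambda^{t/2}\|\xi_t\|^2\Big)\le e^{d/2}.$$
So the quadratic part is at most $(2d+4u)W$ with probability at least $1-e^{-u}$.

By the choice of $S$ and $h\le H^2$, with probability at least $1-3e^{-u}$,
$$M^*:=\max_k|M_k|\lesssim HS\sqrt u+S^2(d+u)\lesssim C_1^{-1/2}h .$$
We work on this event. Summation by parts gives
$$\sum_{t<T}\lambda^t\Delta_t\le M^*,\qquad\sum_{t<k}\Delta_t\le2\lambda^{-k/2}M^*.\tag{8}$$

*Step 2: Part (a).* Apply the identity
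$$\|\rho w-p\|^2=\rho\|w-p\|^2+\mu\|p\|^2-\rho\mu\|w\|^2$$
at $w_t$ and at $w_0$, and subtract. Since $\bar\rho^2\|w_0-p\|^2=Z_0-Q_p(w_0)$, we get
$$\|a_t\|^2\le\bar\rho^2\|w_t-p\|^2=Z_0-Q_p(w_0)+\frac{Z_t-Z_0}{\lambda}+\bar\rho^2\mu\big(\|w_t\|^2-\|w_0\|^2\big).$$
Suppose the probe is silent. Then $Y_t=Z_0-Z_t$ satisfies
$$Y_{t+1}-Y_t/\lambda\ge Q_p(w_0)-\bar\rho^2\mu h\lambda^{-t/2}-\Delta_t\qquad(t<T).$$
Multiply by $\lambda^t$ and sum. The left side telescopes to $\lambda^{T-1}Y_T\le\lambda^{T-1}Z_0\le4H^2\lambda^{T-1}\lesssim h$. With (8), this yields
$$Q_p(w_0)\,\frac{1-\lambda^T}{1-\lambda}\lesssim h .$$
As $\lambda^T\le1/2$, we conclude that $Q_p(w_0)\lesssim\mu h$. This contradicts the hypothesis once $C_2$ is large.

*Step 3: Part (b).* Now $\|p\|\le R$ and $R\|p\|\le h/C_1$. Moreover,
$$\|a_t\|\le\rho\|w_t-p\|\le\sqrt{Z_t}+\mu\|p\| .$$
At executed steps, both $\|a_t\|$ and $\sqrt{Z_t}$ are at most $2R\lambda^{-t/4}$. Therefore
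$$Z_{t+1}-Z_t\le4\mu R\|p\|\lambda^{-t/4}+\Delta_t .$$
Summing and using (8), every computed $w_k$ satisfies
$$Z_k-Z_0\lesssim C_1^{-1/2}h\lambda^{-k/2}.$$
In particular, $\sqrt{Z_k}\lesssim R\lambda^{-k/4}$. Since $\rho\|w_k\|\le\sqrt{Z_k}+\|p\|$ and $\sqrt{Z_0}\le\rho\|w_0\|+\|p\|$,
$$\rho^2\big(\|w_k\|^2-\|w_0\|^2\big)\le Z_k-Z_0+O\big(R\|p\|\lambda^{-k/4}\big)\lesssim C_1^{-1/2}h\lambda^{-k/2}.$$
Because $\rho\ge1/A$, no alarm occurs once $C_1$ is large. ∎

**Proof of Theorem 3.1(a).** For honesty, condition on $\hat\theta$ and suppose that some stable point $\hat\theta+p\in\mathcal B(0,B)$ has $\|p\|>r$. Fix one such point. Since $\|p\|\le2B$, there is a $j\le J$ with $D_j/2<\|p\|\le D_j$. It suffices to show that test $j$ passes with probability at most $\delta$.

For precision, Lemma 4.1 makes Lemma 4.2(b) applicable to every probe, with probability at least $1-\delta/2$. It then suffices to show that each test $j$ fails with conditional probability at most $\delta2^{-j-1}$.

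*Case $-1/4\le\kappa<0$.* We have
$$Q_p(0)=(1-\bar\rho^2)\|p\|^2\ge|\kappa|\mu D_j^2/4=C_2\mu h .$$
Both requirements follow from Lemma 4.2 and the choice of $u$.

Apart from rounding, the number of samples in the probes is of order at most
$$\sum_j\frac{\sigma^2}{\mu^24^jr^2}\Big(\frac d{|\kappa|}+\frac{j+\log(1/\delta)}{\kappa^2}\Big)\lesssim\frac{\sigma^2}{\mu^2r^2}\Big(\frac d{|\kappa|}+\frac{\log(1/\delta)}{\kappa^2}\Big).$$
Here $r_0\asymp r\sqrt{|\kappa|}$, so the cost of the candidate is of no larger order.

*Case $\kappa\ge1/d$.* Take $m$ from (1) and $\tau^2=\Lambda^{-2}d/(d+1)$. Then
$$1-\tau^2\ge\frac1{2d},\qquad1-\tau^2\asymp\kappa,\qquad\tau^d\asymp\Lambda^{-d}.$$
By (1), every $w\in K=\mathcal B(m,\tau\|m\|)$ satisfies
$$Q_p(w)\ge\frac{(\bar\rho^2-\rho^2)\|m\|^2}{\Lambda^2(d+1)}\gtrsim\frac{\mu D_j^2}{d}.$$
Choose $C_4$ so that $Q_p\ge C_2\mu h$ on $K$. In Lemma 3.3 we have $b\asymp D_j\sqrt\kappa$, so we can choose $C_3$ such that the range of seed norms contains $[b,5b]$. That lemma then lets us choose $C_5$ so that a seed lies in $K$ with probability at least $\pi$.

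Each probe from a seed in $K$ raises an alarm with probability at least $0.9$, independently of the others. By the gambler's ruin formula, such a seed is ever cleared with probability at most $1/9$. So test $j$ passes with probability at most $(1-8\pi/9)^{K_j}\le\delta$. This proves honesty.

For precision, note that the number of cleared seeds is the running maximum of the number of silent probes minus the number of alarms. The test therefore passes if at least $1.5K_j$ of its $2K_j$ probes are silent. Each probe is silent with conditional probability at least $0.9$. By the Azuma–Hoeffding inequality, the test fails with probability at most $e^{-0.09K_j}\le\delta2^{-j-1}$.

Apart from rounding, a probe in test $j$ uses $\lesssim\sigma^2d^2/(\mu D_j)^2$ samples. The total is of order at most
$$\sum_jK_j\frac{\sigma^2d^2}{\mu^24^jr^2}\lesssim\frac{\sigma^2}{\mu^2r^2}\,d^3\kappa\Lambda^d\log(1/\delta).$$
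Since $R\lesssim D_j\sqrt\kappa$, we have $r_0\gtrsim r/(d\sqrt\kappa)$. The candidate thus costs $\lesssim\sigma^2d^2\kappa\,(d+\log(1/\delta))/(\mu r)^2$, which is of no larger order.

*Remaining values of $\kappa$.* Raising $\kappa$ to $-1/4$ changes the first bound by a factor of at most 16. At $\kappa=1/d$ we have $\Lambda^d\le e^2$, which gives the bound for $|\kappa|<1/d$.

*Deployments and rounding.* Each probe uses $\lesssim\mu^{-1}\log(2d)$ deployments. There are $J$ probes in the first case and $2\sum_jK_j$ in the second. Adding $T_0$ gives the stated number of deployments. Rounding adds at most one sample per deployment. This is absorbed because $\log^2(B/(r\delta))\le\sigma^2/r^2$ and $\Gamma\gtrsim d\,(1+d\kappa_+\Lambda^d)$. ∎

**Proof of Proposition 4.3.** Use the maps $\Psi_v$ and $\Psi_v'$ from Step 4 of the proof of Theorem 3.1(b), with $y=|\kappa|\le1/4$. The stable point of $\Psi_v$ has norm $12|\kappa|r$, so (2) applies. The policies do not depend on the data, and hence not on $v$. Averaging (2) over $v$, and using (6) and (4) with $k=2$, gives
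$$\frac25\log\frac1\delta\le\frac{N\mu^2D^2}{2\sigma^2}\cdot\frac{16}{d^2}\,e^{-d|\kappa|/2}.\qquad∎$$
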